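# Approximation of core covariance matrices by mixtures of fixed-rank cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A core covariance matrix of $p_1\times p_2$ data is a positive semidefinite matrix whose partial traces are $p_2I_{p_1}$ and $p_1I_{p_2}$. We ask how well an arbitrary core can be approximated by a convex combination of cores of rank at most $r$. Let $\delta_r$ be the worst-case error in nuclear norm, divided by $2p_1p_2$. We prove that the supremum of $\delta_r$ over all dimensions with aspect ratio at most a fixed $\kappa_0$ is asymptotic to $(\kappa_0^{1/2}+\kappa_0^{-1/2})/\sqrt{2\pi r}$ as $r\to\infty$. We also prove a non-asymptotic bound of the same order in the Loewner order, for every $r>p_1/p_2+p_2/p_1$. This is a noncommutative little Grothendieck inequality with a rank constraint. Its optimal loss is of order $r^{-1/2}$, whereas the loss for correlation matrices is of order $r^{-1}$. Finally, for infinitely many $r$ and suitable square dimensions, we show that local maxima on the fixed-rank core manifold satisfy no such guarantee.

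**Keywords:** core covariance matrix; fixed rank; Grothendieck inequality; Kronecker-core decomposition; operator scaling; unital quantum channel

## 1. Introduction

The covariance matrix of a $p_1\times p_2$ random matrix is often modeled as a Kronecker product. To describe departures from this model, Hoff, McCormack and Zhang [8] wrote every positive definite covariance matrix as $K^{1/2}CK^{1/2,\top}$, with $K$ separable and $C$ a core. Allowing singular matrices, a *core* is a matrix $C=\sum_i\operatorname{vec}(A_i)\operatorname{vec}(A_i)^\top$ with $A_i\in\mathbb R^{p_1\times p_2}$ and

$$\sum_iA_iA_i^\top=p_2I_{p_1},\qquad \sum_iA_i^\top A_i=p_1I_{p_2}.\tag{1}$$

The cores form a compact convex set $\mathcal C$ of matrices of trace $p=p_1p_2$. Let $\mathcal C_{\le r}$ consist of those of rank at most $r$. This set is nonempty when $r>p_1/p_2+p_2/p_1$, because the Kronecker maximum likelihood estimate from $r$ observations then exists almost surely [4]. We assume this inequality throughout.

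Sung [15] showed that the rank-$r$ cores form a smooth manifold once the canonically decomposable ones are removed. That work fits cores of the form $(1-\lambda)C+\lambda I_p$, with $C$ of rank $r$, by Riemannian optimization. It is natural to ask how much of $\mathcal C$ these low-rank cores account for. We measure this by

$$\delta_r(p_1,p_2):=\max_{C\in\mathcal C}\ \min_{M\in\operatorname{conv}\mathcal C_{\le r}}\frac{\|C-M\|_*}{2p},$$

where $\|\cdot\|_*$ is the nuclear norm. Without the constraints (1) the question would be trivial, since every covariance matrix is a mixture of rank-one matrices of the same trace.

The question has a dual form. For $S\succeq0$, let

$$\operatorname{opt}(S):=\max_{C\in\mathcal C}\operatorname{tr}(SC)/p,\qquad \operatorname{opt}_r(S):=\max_{C\in\mathcal C_{\le r}}\operatorname{tr}(SC)/p .$$

Suppose $S$ is the sample covariance matrix whitened by $K$. In the model of [15], the derivative of the negative log-likelihood with respect to $1-\lambda$ at $\lambda=1$ is $\operatorname{tr}S-\operatorname{tr}(SC)$. Thus $\operatorname{opt}_r(S)$ identifies the steepest departure from separability that rank $r$ allows, and $\operatorname{opt}(S)$ is its semidefinite relaxation.

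Related questions have been studied in two directions. For correlation matrices in place of cores, Briët, Oliveira and Vallentin [2] proved that rank $r$ retains a fraction $1-\Theta(1/r)$ of the optimum; see [1] for a block version. For complex square matrices and rank one, the noncommutative Grothendieck inequality of Haagerup [5] gives the fraction $1/2$, which Haagerup and Itoh [6] showed to be optimal. Its algorithmic aspects are treated in [3, 14]. In the complex square case, cores are multiples of the Choi matrices of unital quantum channels. Such a channel need not be a mixture of unitary channels [12], and its distance from these mixtures is studied in [16]. Compression to a single map of small Kraus rank and randomized simulation with a small ancilla are considered in [11] and [9], respectively. We are not aware of an earlier determination of the asymptotics of $\delta_r$.

This article has three contributions. Write $\kappa=\max(p_1/p_2,p_2/p_1)$ for the aspect ratio. The main one is the exact asymptotic value of the worst-case error (Theorem 5.5): for every fixed $\kappa_0\ge1$,

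$$\lim_{r\to\infty}\sqrt r\,\sup_{p_1,p_2:\ \kappa\le\kappa_0}\delta_r(p_1,p_2)=\sqrt{\frac{\kappa_0+\kappa_0^{-1}+2}{2\pi}}.\tag{2}$$

Hence the quantity $p_1/p_2+p_2/p_1$, which governs the existence of rank-$r$ cores, also governs their approximation power. For the lower bound, we extend the example of [6] to rank $r$. For the upper bound, we draw Gaussian matrices with covariance $C$ and isolate the part of their imbalance that a small rescaling cannot remove. This part is asymptotically commutative, and so obeys a classical central limit theorem. A commutator argument gives the sharp bound on its variance.

Second, Theorem 3.1 shows that $\operatorname{opt}_r(S)\ge(1-6\sqrt{\kappa/r})\operatorname{opt}(S)$ for every $S\succeq0$ and all dimensions. By Theorem 4.1, the order $\sqrt{\kappa/r}$ is optimal in high dimensions.

Third, we show that this guarantee concerns global maxima only. For $r\ge9$ with $r\equiv1\pmod 8$ and $p_1=p_2=2^{(r-1)/2}$, a local maximum can retain an arbitrarily small fraction of the optimum (Proposition 6.1).

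### 1.1. Organization

Section 2 collects preliminaries. Sections 3 and 4 contain the non-asymptotic upper bound and the lower bound. Section 5 proves (2), Section 6 treats local maxima, and Section 7 concludes. Proofs of ancillary lemmas are deferred to Appendix A.

### 1.2. Notations

By transposition, we may assume $p_1\ge p_2$.

- $b:=\sqrt\kappa$ and $a:=1/b$.
- $\tau:=\operatorname{tr}/\sqrt p$ and $\langle B,B'\rangle:=\tau(B^\top B')$. The normalized traces in dimensions $p_1$ and $p_2$ are $\tau_1=a\tau$ and $\tau_2=b\tau$.
- For a random or deterministic matrix $B$, $\|B\|_q:=(\mathbb E\,\tau|B|^q)^{1/q}$. These norms satisfy Hölder's inequality.
- A $p\times p$ matrix $S$ acts on $\mathbb R^{p_1\times p_2}$ through vectorization.
- For symmetric $Y$, $Y_+$ and $Y_-$ are its positive and negative parts. We use the standard inequality $\|Y_\pm-Y'_\pm\|_2\le\|Y-Y'\|_2$.
- A $p_1\times p_2$ matrix $B$ is regarded as the upper right block of a square matrix of order $p_1+p_2$, and $\hat B:=B+B^\top$. For $Y=Y_1\oplus Y_2$, the commutator is then $[Y,B]=Y_1B-BY_2$.

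## 2. Preliminaries

### 2.1. Balanced tuples and duality

Call a tuple $(A_i)$ *balanced* if $\sum A_iA_i^\top=aI$ and $\sum A_i^\top A_i=bI$. Call it *sub-balanced* if both relations hold with $\preceq$. By (1), cores are the matrices $C=\sqrt p\sum\operatorname{vec}(A_i)\operatorname{vec}(A_i)^\top$ with $(A_i)$ balanced, and then $\operatorname{tr}(SC)/p=\sum\langle A_i,SA_i\rangle$.

A traceless symmetric $D$ satisfies $\|D\|_*/2=\max_{0\preceq S\preceq I}\operatorname{tr}(SD)$. The minimax theorem therefore gives

$$\delta_r(p_1,p_2)=\max_{0\preceq S\preceq I}\{\operatorname{opt}(S)-\operatorname{opt}_r(S)\}.\tag{3}$$

### 2.2. Gaussian sampling

Given $S\succeq0$, fix a balanced tuple $(X_1,\dots,X_N)$ attaining $\operatorname{opt}(S)$. For $g\sim N(0,I_N)$, put

$$G:=\sum_kg_kX_k,\qquad u:=GG^\top/a-I,\qquad v:=G^\top G/b-I.$$

Then $\mathbb E\langle G,SG\rangle=\operatorname{opt}(S)$, $\|G\|_2=1$, and $u,v$ have mean zero. We denote independent copies of $g$ by $g',g'',g^{(i)}$, and the corresponding matrices by $G',G'',G_i$.

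**Lemma 2.1.** *We have $\mathbb Eu^2\preceq2\kappa I$ and $\mathbb Ev^2\preceq2\kappa I$. Also, $\mathbb E\hat G^{2n}\preceq(2n-1)!!\,b^nI$ for every $n\ge1$.*

**Proof.** See Appendix A.1. ∎

### 2.3. Truncation and completion

**Lemma 2.2.** *Let $(A_i)$ be sub-balanced and $0<\varepsilon<1$. Then $(\sqrt{1-\varepsilon}\,A_i)$ can be extended to a balanced tuple by appending at most $\kappa/\varepsilon+2$ matrices.*

**Proof.** See Appendix A.1. ∎

Let $h(x):=\min(1,x^{-1/2})$. For exchangeable random matrices $B_1,\dots,B_m$, define

$$R:=\frac1{am}\sum_iB_iB_i^\top,\qquad Q:=\frac1{bm}\sum_iB_i^\top B_i,\qquad A_i:=h(R)B_ih(Q).\tag{4}$$

Since $h\le1$ and $xh(x)^2\le1$, the tuple $(A_i/\sqrt m)$ is sub-balanced. Apply Lemma 2.2 to each realization and take expectations. For $r>m+2+\kappa$, this gives

$$\operatorname{opt}_r(S)\ge\Big(1-\frac{\kappa}{r-m-2}\Big)\,\mathbb E\langle A_1,SA_1\rangle.\tag{5}$$

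We shall also use the following elementary bounds for $x\ge0$:

$$0\le1-h(x)\le\frac{|x-1|}2,\quad x(1-h(x))^2\le\frac{(x-1)^2}4,\quad \Big|1-h(x)-\frac{(x-1)_+}2\Big|\le(x-1)^2.\tag{6}$$

## 3. Dimension-free upper bound

In this section, we combine Gaussian rounding, as in [2], with truncation controlled by low moments, as in [5, 7].

**Theorem 3.1.** *Let $r>p_1/p_2+p_2/p_1$ and $\varepsilon=6\sqrt{\kappa/r}$. Then $\operatorname{opt}_r(S)\ge(1-\varepsilon)\operatorname{opt}(S)$ for every $S\succeq0$. Consequently, $\delta_r(p_1,p_2)\le\varepsilon$, and every core $C$ satisfies $(1-\varepsilon)C\preceq M$ for some $M\in\operatorname{conv}\mathcal C_{\le r}$.*

**Proof.** We may assume $r\ge36\kappa$. Since $I_p$ is a positive definite core, semidefinite duality gives symmetric $Z_1,Z_2$ with

$$S\preceq I\otimes Z_1+Z_2\otimes I,\qquad a\tau(Z_1)+b\tau(Z_2)=\operatorname{opt}(S).$$

The smallest eigenvalues of $Z_1$ and $Z_2$ have a nonnegative sum. Replacing the pair by $(Z_1+tI,Z_2-tI)$ for a suitable $t$, we may assume $Z_1,Z_2\succeq0$.

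Take $m=\lceil r/2\rceil$ and $B_i=G_i$ in (4). Write $E:=G_1-A_1=E'+E''$, where

$$E'=G_1(I-h(Q)),\qquad E''=(I-h(R))G_1h(Q).$$

By exchangeability, (6) and Lemma 2.1,

$$\mathbb EE''E''^\top\preceq a\,\mathbb E(I-h(R))R(I-h(R))\preceq\frac a4\mathbb E(R-I)^2\preceq\frac{a\kappa}{2m}I.$$

Next, $\mathbb E[(Q-I)^2\mid G_1]\preceq(2\kappa/m)I+m^{-2}\{I+(G_1^\top G_1/b)^2\}$. Using (6) and the sixth moment in Lemma 2.1, we get

$$\mathbb EE'E'^\top\preceq\frac14\mathbb EG_1(Q-I)^2G_1^\top\preceq\frac a4\Big(\frac{2\kappa}m+\frac{16\kappa^2}{m^2}\Big)I\preceq\frac{a\kappa}mI.$$

Thus $\mathbb EEE^\top\preceq\rho^2aI$ with $\rho=(1+2^{-1/2})\sqrt{\kappa/m}$. The same calculation with rows and columns exchanged gives $\mathbb EE^\top E\preceq\rho^2bI$. Therefore

$$\mathbb E\langle E,SE\rangle\le\tau(Z_1\mathbb EEE^\top)+\tau(Z_2\mathbb EE^\top E)\le\rho^2\operatorname{opt}(S).$$

By the triangle inequality, $\mathbb E\langle A_1,SA_1\rangle\ge(1-2\rho)\operatorname{opt}(S)$. Since $2\rho\le5\sqrt{\kappa/r}$ and $\kappa/(r-m-2)\le\sqrt{\kappa/r}$, the first claim follows from (5). The second follows from (3).

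If the last claim failed, a hyperplane would strictly separate the compact convex set $\operatorname{conv}\mathcal C_{\le r}-(1-\varepsilon)C$ from the positive semidefinite cone. Its normal would be a matrix $S\succeq0$ violating the first claim. ∎

## 4. Lower bound via the exterior algebra

In this section, we use the creation operators with which Haagerup and Itoh [6] treated rank one. Any $r$ of them shift a common grading, and a balanced tuple cannot follow this shift exactly.

**Theorem 4.1.** *Fix $\kappa_0\ge1$ and $r>\kappa_0+\kappa_0^{-1}$, and let $\beta_j=\binom rj\kappa_0^{r-j}/(1+\kappa_0)^r$. Along any sequence of dimensions with $p_2\to\infty$ and $p_1/p_2\to\kappa_0$,*

$$\liminf\delta_r(p_1,p_2)\ge\max_j\beta_j\ge\tfrac14\sqrt{\kappa_0/r}.$$

**Proof.** Fix a large $n$, and put $k=\lfloor n/(1+\kappa_0)\rfloor$, $q_1=\binom n{k+1}$ and $q_2=\binom nk$. For $x\in\mathbb R^n$, let $c(x):\Lambda^k\mathbb R^n\to\Lambda^{k+1}\mathbb R^n$ be exterior multiplication by $x$. Then

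$$\sum_jc(e_j)c(e_j)^\top=(k+1)I_{q_1},\qquad\sum_jc(e_j)^\top c(e_j)=(n-k)I_{q_2}.$$

Let $\ell$ be the largest integer with $\ell q_1\le p_1$ and $\ell q_2\le p_2$. Pad $c(x)\otimes I_\ell$ with zeros to obtain $\tilde c(x)\in\mathbb R^{p_1\times p_2}$. Let $S$ be the orthogonal projection onto $\{\tilde c(x):x\in\mathbb R^n\}$.

Put $\gamma=\min(\ell q_1/p_1,\ell q_2/p_2)$. The multiple of $(\tilde c(e_j))_j$ whose squared norms sum to $\gamma$ is sub-balanced. Lemma 2.2 with $\varepsilon\to0$ gives $\operatorname{opt}(S)\ge\gamma$. Since $q_1/q_2\to\kappa_0$, we have $\gamma\to1$ when first $p_2\to\infty$ and then $n\to\infty$.

Now let $(A_1,\dots,A_r)$ be balanced, and write $SA_i=\tilde c(x_i)$. Choose an $r$-dimensional subspace $F\subset\mathbb R^n$ containing every $x_i$. Let $K_j$ and $H_j$ be the orthogonal projections onto

$$\Lambda^jF\otimes\Lambda^{k+1-j}F^\perp\otimes\mathbb R^\ell\subset\mathbb R^{p_1}\quad\text{and}\quad\Lambda^jF\otimes\Lambda^{k-j}F^\perp\otimes\mathbb R^\ell\subset\mathbb R^{p_2},$$

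respectively. The orthogonal projection $\Pi:B\mapsto\sum_{j<r}K_{j+1}BH_j$ fixes each $SA_i$. Hence $\|SA_i\|_2^2=\langle\Pi A_i,SA_i\rangle$, so that $\|SA_i\|_2\le\|\Pi A_i\|_2$. By balancedness,

$$\sum_i\langle A_i,SA_i\rangle\le\sum_{j<r}\sum_i\|K_{j+1}A_iH_j\|_2^2\le\sum_{j<r}\min\{\tau_1(K_{j+1}),\tau_2(H_j)\}.$$

We have $\tau_1(K_j)\le\binom rj\binom{n-r}{k+1-j}/q_1$ and $\tau_2(H_j)\le\binom rj\binom{n-r}{k-j}/q_2$. Both hypergeometric probabilities tend to $\beta_j$ as $n\to\infty$. Since $(\beta_j)$ is unimodal,

$$\sum_{j<r}\min(\beta_j,\beta_{j+1})=1-\max_j\beta_j.$$

The first inequality now follows from (3).

The binomial law $(\beta_j)$ has variance $r/\theta$, where $\theta=\kappa_0+\kappa_0^{-1}+2<2r$. Add an independent uniform variable on $[0,1]$, and recall that a density bounded by $\beta$ has variance at least $1/(12\beta^2)$. This gives $\max_j\beta_j\ge(1+12r/\theta)^{-1/2}\ge\sqrt{\theta/(14r)}$, which implies the second inequality. ∎

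## 5. The sharp constant

In this section, we show that Theorem 4.1 is asymptotically exact. Fix $\kappa_0$. Consider any sequence, indexed by $r\to\infty$, of dimensions with $\kappa\le\kappa_0$ and of matrices $0\preceq S\preceq I$. Put $m=r-\lceil r^{3/4}\rceil$. Implied constants may depend on $\kappa_0$ and on the exponent of the norm, but not on the dimensions.

The strategy is to rescale the rows and columns of the sample before truncating it. This is a linearized form of operator scaling, which was used in [10] to balance nearly balanced tuples. We first study the imbalance that survives the rescaling.

### 5.1. The slow component of the imbalance

On block-diagonal matrices $Y=Y_1\oplus Y_2$, define

$$\bar\tau(Y):=\frac{\tau_1(Y_1)+\tau_2(Y_2)}2,\qquad PY:=\Big(\frac1a\sum_kX_kY_2X_k^\top\Big)\oplus\Big(\frac1b\sum_kX_k^\top Y_1X_k\Big).$$

The map $P$ is unital, completely positive, and self-adjoint with respect to $\bar\tau$. It is therefore a contraction on every $L_q(\bar\tau)$, and these norms are equivalent to $\|\cdot\|_q$. The map $L:=(\mathrm{id}+P)/2$ has the same properties, and its spectrum lies in $[0,1]$. For deterministic symmetric $Y$, expanding the square gives

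$$\sum_k\|[Y,X_k]\|_2^2=4\bar\tau\big(Y(\mathrm{id}-L)Y\big).\tag{7}$$

For an integer $T\ge1$, put

$$f(g):=u\oplus(-v),\qquad V(g):=2L^Tf(g).$$

We call $V=V(g)$ the *slow component*. It has mean zero, and $\|V\|_q=O(1)$ for every finite $q$ by Lemma 2.1. By (7) and the bound $x^{2T}(1-x)\le1/T$ on $[0,1]$, it nearly commutes with an independent sample:

$$\eta:=\|[V(g),G']\|_2=O(T^{-1/2}).\tag{8}$$

Let $\sigma_j^2:=\mathbb E\tau_j(V_j^2)$ and $\sigma^2:=\mathbb E\bar\tau(V^2)=(\sigma_1^2+\sigma_2^2)/2$. The next proposition is the key estimate.

**Proposition 5.1.** *We have $\sigma\le a+b+O(T^{-1/4})$.*

**Proof.** Since $L^{2T}\le L^T$ and $\mathbb EV=0$,

$$\sigma^2\le2\,\mathbb E\bar\tau(fV)=\mathbb E\langle G,[V,G]\rangle.\tag{9}$$

Write $V=\sum_{k,l}(g_kg_l-\delta_{kl})V_{kl}$ with symmetric matrices $V_{kl}=V_{lk}$. Define its polarization

$$W:=\sum_{k,l}g_kg_l'V_{kl}=\frac12\Big\{V\Big(\frac{g+g'}{\sqrt2}\Big)-V\Big(\frac{g-g'}{\sqrt2}\Big)\Big\}.$$

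Then $\mathbb E\tau_j(W_j^2)=\sigma_j^2/2$ and $\|W\|_4=O(1)$. In terms of Wick products,

$$(g_kg_l-\delta_{kl})g_n={:}g_kg_lg_n{:}+\delta_{kn}g_l+\delta_{ln}g_k.$$

It follows that

$$[V,G]=2\,\mathbb E\big([W,G']\mid g\big)+E,\qquad\|E\|_2^2\le6\sum_{k,l,n}\|[V_{kl},X_n]\|_2^2=3\eta^2.\tag{10}$$

We now keep only a smoothed triangular part of $W$ in an eigenbasis of $V$. Let $\mathcal D$ be the self-adjoint operator $B\mapsto[V,B]$. Put $\zeta=T^{-1/4}$ and

$$\chi(x):=\frac12+\frac1\pi\arctan\frac x\zeta=\frac12+\frac1\pi\int_0^\infty e^{-\zeta t}\,\frac{\sin tx}t\,dt,\qquad F:=\chi(\mathcal D)W.$$

Note that $0\le\chi\le1$, $\chi(x)+\chi(-x)=1$, and $x\chi(x)\ge x-\zeta$. We bound $\mathbb E\langle G,[F,G']\rangle$ from both sides.

*Upper bound.* The matrix $F$ is block diagonal. In an eigenbasis of $V$, its entries are $\chi(\lambda_\alpha-\lambda_\beta)W_{\alpha\beta}$. Since $W$ is symmetric and $\chi(x)^2+\chi(-x)^2\le1$, we have $\mathbb E\tau_j(F_j^\top F_j)\le\sigma_j^2/4$. That is,

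$$\|F_1\|_2\le\sqrt b\,\sigma_1/2,\qquad\|F_2\|_2\le\sqrt a\,\sigma_2/2.$$

Independence gives $\|G'G^\top\|_2^2=b$ and $\|G^\top G'\|_2^2=a$. It also gives $\sigma_1=\|V_1G'\|_2$ and $\sigma_2=\|G'V_2\|_2$, so that $|\sigma_1-\sigma_2|\le\eta$. By the Cauchy–Schwarz inequality,

$$\mathbb E\langle G,[F,G']\rangle=\mathbb E\tau(F_1G'G^\top)-\mathbb E\tau(F_2G^\top G')\le\frac{b\sigma_1+a\sigma_2}2\le\frac{(a+b)(\sigma+\eta)}2.\tag{11}$$

*Lower bound.* The map $e^{it\mathcal D}$ is conjugation by the unitary matrix $e^{itV}$. Hence

$$[e^{it\mathcal D}W,G']-e^{it\mathcal D}[W,G']=[e^{it\mathcal D}W,\,G'-e^{it\mathcal D}G'].$$

By (8), $\|G'-e^{it\mathcal D}G'\|_2\le|t|\eta$. The expected inner product of the right side with $G$ therefore has modulus at most $2|t|\eta\|G\|_4\|W\|_4$. Integrating in the formula for $\chi$, and then using (10) and (9), we obtain

$$\begin{aligned}\mathbb E\langle G,[F,G']\rangle&=\mathbb E\langle G,\chi(\mathcal D)[W,G']\rangle+O(\eta/\zeta)\\&=\tfrac12\mathbb E\langle G,\chi(\mathcal D)\mathcal DG\rangle+O(\eta/\zeta)\\&\ge\tfrac12(\sigma^2-\zeta)-O(\eta/\zeta).\end{aligned}$$

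Together with (11), this gives $\sigma^2\le(a+b)\sigma+O(T^{-1/4})$, and the claim follows. ∎

### 5.2. A central limit theorem

For a suitable $T$, independent copies of $V$ also nearly commute with each other.

**Lemma 5.2.** *Along the given sequence, one can choose $T\to\infty$ with $T\le\log m$ such that $\|[V(g),V(g')]\|_q\to0$ for every finite $q$.*

**Proof.** See Appendix A.2. ∎

Fix this choice of $T$. Let $\bar f$ and $\bar V$ be the averages of $f(g^{(i)})$ and $V(g^{(i)})$ over $i\le m$.

**Lemma 5.3.** *With $s:=\mathbb EV^2$, we have $\|\sqrt m\,\mathbb E\bar V_\pm-(s/2\pi)^{1/2}\|_2\to0$.*

**Proof.** See Appendix A.2. ∎

### 5.3. Proof of the main result

Define the rescaled sample by

$$U:=-\frac14\sum_{t=0}^{T-1}L^t\bar f,\qquad B_i:=G_i+[U,G_i].$$

The sum telescopes to give

$$\bar f+2(\mathrm{id}-P)U=L^T\bar f=\bar V/2.\tag{12}$$

To first order, the left side is the imbalance of $(B_i)$. Thus only the slow component has to be truncated, as the next lemma makes precise.

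**Lemma 5.4.** *Let $(A_i)$ be obtained from these $(B_i)$ by (4). Put $D_1=\frac14\mathbb E(\bar V_1)_+$ and $D_2=\frac14\mathbb E(\bar V_2)_-$. Then*

$$\big\|\mathbb E(A_1\mid g^{(1)})-(G_1-D_1G_1-G_1D_2)\big\|_2=o(m^{-1/2}).$$

**Proof.** See Appendix A.2. ∎

**Theorem 5.5.** *For every fixed $\kappa_0\ge1$,*

$$\lim_{r\to\infty}\sqrt r\,\sup_{p_1,p_2:\ \kappa\le\kappa_0}\delta_r(p_1,p_2)=\frac{\kappa_0^{1/2}+\kappa_0^{-1/2}}{\sqrt{2\pi}}.$$

**Proof.** The lower bound follows from Theorem 4.1 and the local limit theorem for the binomial distribution.

For the upper bound, let $\tilde A=\mathbb E(A_1\mid g^{(1)})$. We have $\|D_1G_1\|_2^2=\tau_1(D_1^2)$ and $\|G_1D_2\|_2^2=\tau_2(D_2^2)$. Lemmas 5.3 and 5.4 and Proposition 5.1 give

$$\|\tilde A-G_1\|_2\le\frac{\sigma_1+\sigma_2+o(1)}{4\sqrt{2\pi m}}\le\frac{a+b+o(1)}{2\sqrt{2\pi m}}.$$

By Jensen's inequality and $0\preceq S\preceq I$,

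$$\mathbb E\langle A_1,SA_1\rangle\ge\mathbb E\langle\tilde A,S\tilde A\rangle\ge\operatorname{opt}(S)-2\|\tilde A-G_1\|_2.$$

The factor in (5) is $1-O(r^{-3/4})$, and $\operatorname{opt}(S)\le1$. Hence

$$\operatorname{opt}(S)-\operatorname{opt}_r(S)\le\frac{a+b+o(1)}{\sqrt{2\pi r}}.$$

Since $a+b\le\kappa_0^{1/2}+\kappa_0^{-1/2}$ and the sequence was arbitrary, (3) completes the proof. ∎

**Remark 5.6.** Sections 2–5 apply over $\mathbb C$ as well. One replaces transposes by adjoints, takes real parts of inner products, and keeps $g$ real. In particular, consider the trace distance $\frac12\|\cdot\|_*$ from the Choi state of a unital channel to the Choi states of mixtures of unital channels of Kraus rank at most $r$. Its supremum over all channels and dimensions is $(1+o(1))\sqrt{2/(\pi r)}$.

## 6. Local maxima on the fixed-rank core manifold

For correlation matrices, every local maximum of the rank-$r$ problem with $S\succeq0$ retains a fraction $1-O(1/r)$ of the optimum [13]. In this section, we show that no analogue holds for cores. The example uses Clifford matrices, which appear in a related setting in [3].

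**Proposition 6.1.** *Let $r\ge9$ with $r\equiv1\pmod8$, let $p_1=p_2=d=2^{(r-1)/2}$, and let $0<\varepsilon<1$. There is a matrix $0\preceq S\preceq I$ with $\operatorname{opt}_r(S)=1$ such that $\sum_i\langle A_i,SA_i\rangle$ has a local maximum of value $\varepsilon$ on the balanced $r$-tuples. This local maximizer is linearly independent and canonically indecomposable, so its core lies on the manifold of [15].*

**Proof.** There are real symmetric $d\times d$ matrices $\gamma_1,\dots,\gamma_r$ that generate $\mathbb R^{d\times d}$ and satisfy $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}I$ and $\gamma_r=\gamma_1\cdots\gamma_{r-1}$. They are traceless and orthonormal, so $(\gamma_i/\sqrt r)$ is balanced and linearly independent. A canonical decomposition would simultaneously block-diagonalize all $\gamma_i^{-1}\gamma_j$. This is impossible, because these products also generate $\mathbb R^{d\times d}$.

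Let $S=\Pi_0+\varepsilon\Pi_1$, where $\Pi_0$ and $\Pi_1$ project onto $\mathbb RI_d$ and $\operatorname{span}\{\gamma_j\}$. The tuple consisting of $I_d$ alone shows that $\operatorname{opt}_r(S)=1$.

Write a balanced tuple near $(\gamma_i/\sqrt r)$ as $A_i=\sum_jc_{ij}\gamma_j+E_i$ with $\Pi_1E_i=0$, and put $e=\sum\|E_i\|_2^2$. For every $j$,

$$0=\sum_i\tau\big(\gamma_j(A_iA_i^\top+A_i^\top A_i)\big)=4\sum_ic_{ij}\tau(E_i)+O(e).$$

Since $(c_{ij})$ is near $I_r/\sqrt r$, we get $\tau(E_i)=O(e)$. The objective equals

$$\varepsilon(1-e)+\sum_i\tau(E_i)^2=\varepsilon-\varepsilon e+O(e^2),$$

which is at most $\varepsilon$ for small $e$. ∎

## 7. Concluding remarks

For bounded aspect ratio, we have found the exact leading term of the worst-case distance from a core to the mixtures of cores of rank at most $r$. In particular, a rank of order $\kappa/\varepsilon^2$ suffices for accuracy $\varepsilon$ in every dimension. For small $\varepsilon$, this order is necessary in high dimensions.

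Two questions remain open. For the Loewner-order approximation of Theorem 3.1, we have determined the optimal order but not the constant, which may or may not agree with (2). Also, the examples of Section 4 have dimensions at least exponential in $r$. It would be useful to know the order of $\delta_r(p_1,p_2)$ when the dimensions are only polynomial in $r$.

## Appendix A. Deferred proofs

### A.1. Proofs of the results from Section 2

**Proof of Lemma 2.1.** Put $B_{kl}=X_kX_l^\top$. Wick's formula gives $a^2\mathbb Eu^2=\sum_{k,l}(B_{kl}B_{lk}+B_{kl}^2)$. Balancedness gives $\sum B_{kl}B_{lk}=abI=I$. Expanding $\sum(B_{kl}-B_{lk})(B_{kl}-B_{lk})^\top\succeq0$ then yields $\sum B_{kl}^2\preceq I$. Thus $\mathbb Eu^2\preceq2a^{-2}I=2\kappa I$. Likewise, $\mathbb Ev^2\preceq2b^{-2}I$.

The map $x\mapsto\sum_k\hat X_kx\otimes e_k$ has norm $\sqrt b$. By Wick's formula, $\mathbb E\hat G^{2n}$ is a sum over $(2n-1)!!$ pairings. Each term is a product of $n$ copies of this map and $n$ copies of its adjoint, tensored with identities and interlaced with permutations of tensor factors. Its operator norm is therefore at most $b^n$. ∎

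**Proof of Lemma 2.2.** The matrices $aI-(1-\varepsilon)\sum A_iA_i^\top$ and $bI-(1-\varepsilon)\sum A_i^\top A_i$ have the same trace $t$, and their eigenvalues lie in $[\varepsilon a,b]$. Let $(x_\alpha)$ and $(y_\beta)$ be their orthonormal eigenvectors.

Following the northwest-corner rule, partition $[0,t]$ twice into consecutive intervals, with the two lists of eigenvalues as lengths. Let $w_{\alpha\beta}$ be the length of the overlap between interval $\alpha$ of the first partition and interval $\beta$ of the second. The bipartite graph with edges $\{w_{\alpha\beta}>0\}$ has maximum degree at most $b/(\varepsilon a)+2=\kappa/\varepsilon+2$. By König's edge-coloring theorem, its edges split into at most that many matchings.

For each matching, append the matrix $\sum\sqrt{w_{\alpha\beta}}\,x_\alpha y_\beta^\top$, summed over its edges. The appended matrices contribute $\sum w_{\alpha\beta}x_\alpha x_\alpha^\top$ and $\sum w_{\alpha\beta}y_\beta y_\beta^\top$ to the two sums. These are exactly the two matrices above. ∎

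### A.2. Proofs of the results from Section 5

**Proof of Lemma 5.2.** Let $V=V(g)$, and let $Y$ be a block-diagonal function of $g'$. With $\Omega=a^{-1}I\oplus b^{-1}I$, we have $PY=\mathbb E(\Omega\hat G''Y\hat G''\mid g')$. The matrix $\Omega$ commutes with $V$. The Leibniz rule, (8) and Hölder's inequality give

$$\|[V,LY]-L[V,Y]\|_1=O(\eta\|Y\|_4).$$

Similarly, $\|[V,f(g')]\|_1=O(\eta)$. The powers of $L$ are uniformly bounded on $L_1$ and $L_4$, so telescoping yields

$$\|[V,L^tf(g')]\|_1=O(tT^{-1/2})\qquad(t\ge1).\tag{13}$$

Let the integer $J\to\infty$ so slowly that $t_j:=J^{4^j}\le\log m$ for $0\le j\le J$. The sequence $n_t=\mathbb E\bar\tau((L^tf)^2)$ is nonincreasing and bounded. Hence $n_{t_j}-n_{t_{j+1}}=O(1/J)$ for some $j<J$. Take $t=t_j$ and $T=t_{j+1}=t^4$.

Since $(x^t-x^T)^2\le x^{2t}-x^{2T}$ on $[0,1]$, we have $\|L^tf-L^Tf\|_2^2=O(1/J)$. With (13), this gives

$$\|[V(g),V(g')]\|_1=O(t^{-1}+J^{-1/2})\to0.$$

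The commutator is bounded in every $L_q$ with $q$ finite, so interpolation finishes the proof. ∎

**Proof of Lemma 5.3.** Put $H=\sqrt m\,\bar V$, and let $\xi$ be a standard normal scalar. Kadison's inequality and Lemma 2.1 give $s\preceq4L^T(\mathbb Ef^2)\preceq8\kappa_0I$.

Fix $n$, and expand $\mathbb EH^n$ into words in the $V(g^{(i)})$. A word in which some index occurs exactly once has mean zero. By Hölder's inequality, the words with fewer than $n/2$ distinct indices contribute $O(m^{-1/2})$ in $L_2$. In each remaining word, every index occurs twice. By Lemma 5.2, reordering such a word so that equal indices are adjacent changes it by $o(1)$ in $L_2$. The reordered word has mean $s^{n/2}$. Counting pairings, we conclude that for every polynomial $\phi$,

$$\|\mathbb E\phi(H)-\mathbb E\phi(\xi s^{1/2})\|_2\to0.\tag{14}$$

It suffices to prove the lemma along subsequences on which the spectral distribution of $s$ under $\bar\tau$ converges. By (14), the mean spectral distributions of $H$ and $\xi s^{1/2}$ then converge in moments to a common sub-Gaussian law $\nu$. Such a law is determined by its moments, so integrals of continuous functions of polynomial growth converge as well. Moreover, polynomials are dense in $L_2(\nu)$.

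Given $\varepsilon>0$, choose a polynomial $\phi$ within $\varepsilon$ of $x\mapsto x_+$ in $L_2(\nu)$. Then $\|\phi(H)-H_+\|_2$ and $\|\phi(\xi s^{1/2})-\xi_+s^{1/2}\|_2$ are eventually $O(\varepsilon)$. Since $\mathbb E\xi_+=(2\pi)^{-1/2}$, the claim for $H_+$ follows from (14). The proof for $H_-$ is the same. ∎

**Proof of Lemma 5.4.** Write $\tilde O_q(x)$ for a random matrix whose $L_q$ norm is at most $x$ times a fixed polynomial in $\log m$. Expanding even powers as in the preceding proof shows that $\bar f$ has $L_q$ norm $O(m^{-1/2})$ for every finite $q$. Since $T\le\log m$, the matrices $\bar V$, $U$, $R-I$ and $Q-I$ are all $\tilde O_q(m^{-1/2})$. By (6), so are $I-h(R)$ and $I-h(Q)$.

*Step 1: the imbalance.* Expanding $B_iB_i^\top$ gives

$$R-I=\bar f_1+2U_1-\frac2{am}\sum_iG_iU_2G_i^\top+\tilde O_2(m^{-1}).$$

Let $w=-\frac14\sum_{t<T}L^tf$, so that $U=m^{-1}\sum_jw(g^{(j)})$. Then

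$$\frac1{am}\sum_iG_iU_2G_i^\top-(PU)_1=\frac1{m^2}\sum_{i,j}\Delta(g^{(i)},g^{(j)}),$$

where $\Delta(g,g')=a^{-1}Gw_2(g')G^\top-(Pw(g'))_1$. The kernel $\Delta$ has mean zero in each argument separately. Hence the off-diagonal terms belonging to different unordered pairs $\{i,j\}$ are orthogonal in $L_2$. There are only $m$ diagonal terms, so the right side is $\tilde O_2(m^{-1})$. The same argument applies to $Q$. By (12),

$$(R-I)\oplus(I-Q)=\bar V/2+\tilde O_2(m^{-1}).$$

*Step 2: the truncation.* By (6) and the Lipschitz property of $Y\mapsto Y_\pm$, the differences

$$I-h(R)-\tfrac14(\bar V_1)_+\qquad\text{and}\qquad I-h(Q)-\tfrac14(\bar V_2)_-$$

are $\tilde O_2(m^{-1})$. They are also $\tilde O_8(m^{-1/2})$. Since $\|\cdot\|_4\le\|\cdot\|_2^{1/3}\|\cdot\|_8^{2/3}$, they are $\tilde O_4(m^{-2/3})$. Expanding $A_1=h(R)B_1h(Q)$ and applying Hölder's inequality gives

$$A_1=G_1+[U,G_1]-\tfrac14(\bar V_1)_+G_1-\tfrac14G_1(\bar V_2)_-+\tilde O_2(m^{-2/3}).\tag{15}$$

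*Step 3: conditioning.* We have $\mathbb E(U\mid g^{(1)})=w(g^{(1)})/m=\tilde O_4(m^{-1})$. Replacing $g^{(1)}$ by an independent copy changes $\bar V$, and hence $\bar V_\pm$, by $O(m^{-1})$ in $L_2$. Thus $\mathbb E(\bar V_\pm\mid g^{(1)})-\mathbb E\bar V_\pm$ is $\tilde O_2(m^{-1})$. By the same interpolation, it is $\tilde O_4(m^{-2/3})$. Taking the conditional expectation of (15) proves the claim, with error $\tilde O_2(m^{-2/3})$. ∎
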